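\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Asump}{Assumption}
\newtheorem{Prob}{Problem}
\newtheorem{Rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\allowdisplaybreaks

\begin{document}
\title{The Cost of Agreeing on a Model in Non-Convex Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) is meant to leave all workers with one model. When their samples are I.I.D., local training might replace the server's multicast in reaching this agreement. For convex problems it can, at a cost independent of the model dimension $D$. This paper shows that for non-convex problems the cost is essentially linear in $D$. Each worker holds $I$ samples with gradient variance $\sigma^2$, the server multicasts $M$ bits in total, and the workers must return $\epsilon$-stationary points that are close enough to be averaged. We first give an algorithm that solves this problem for every $M\ge0$. Then, we prove our main result: unless $M$ is nearly $D$, every protocol needs $I(1+M)\ge D\sigma^2/(\epsilon^2\,\mathrm{polylog}\,D)$. This holds even with shared randomness, unlimited local computing, an unlimited uplink, and a server that knows the risk function. Below this threshold, with probability $9/10$ on some problem, either a worker fails to reach stationarity or the average of two trained models has a larger risk than the untrained model. The two bounds match in $D$, $M$, and $\sigma$ up to logarithmic factors. They differ by the square of the number of gradient descent iterations. As a consequence, non-convex optimization admits no approximately reproducible algorithm with a dimension-free polynomial sample complexity.
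\end{abstract}

\section{Introduction}
In federated edge learning, workers train on their own samples and a server keeps their models together over wireless links. Computing and communication both consume energy, so a basic design question is how far the former can replace the latter.

FedAvg \cite{FedAvg} and PR-SGD \cite{PRSGD} save communication through local iterations, and FedPAQ \cite{FedPAQ} also quantizes the uplink. GenQSGD, due to Li, Cui, and Lau \cite{LCL}, quantizes the multicast as well, in such a way that all workers recover the same global model. Its parameters are optimized for energy on non-convex problems with I.I.D. samples. In that setting, any worker could find a stationary point alone, with a number of samples independent of the dimension \cite{GL}. Communication therefore serves two purposes: it speeds up training, and it makes the workers end at the \emph{same} stationary point. Limits on the speed-up have been established for restricted classes of algorithms \cite{Shadow,Tyurin}. This paper concerns agreement.

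Existing results on agreement leave two gaps. Firstly, the dimension-free guarantees need convexity. This is the case for one-shot averaging \cite{ZDW} and for the closest work to ours, in which Ahn \emph{et al.} \cite{Ahn} characterize the distance between two independent runs. For non-convex problems, runs of SGD can end in different basins \cite{Frankle}, and the standard stability bound is exponential in the sum of the step sizes \cite{HRS}. These facts concern SGD and do not exclude a better algorithm. Secondly, the lower bounds for wider classes of algorithms address stricter goals. Replicability \cite{ILPS,Bun} asks for exactly equal outputs. This costs a factor of the dimension already in mean estimation \cite{Hopkins}, but there the factor disappears once nearby outputs are accepted. The overlap gap property \cite{OGP} excludes stable algorithms for reaching nearly optimal values, not for reaching stationary points.

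To our knowledge, it has thus been open whether some training method keeps I.I.D. workers in one basin with little communication and a dimension-free polynomial amount of local work. We show that none does. The contributions are as follows.

\begin{itemize}
\item \textbf{Agreement with Any Multicast Budget:} We present CoupledSGD, which makes all workers return one $\epsilon$-stationary point using $M$ multicast bits and a number of samples proportional to $1+D/(1+M)$ (Theorem~\ref{Thm:Upper}). It combines known coupling tools and serves as the benchmark for the lower bound.
\item \textbf{Lower Bound for All Protocols:} We prove that this exchange rate between samples and bits cannot be improved beyond logarithmic factors in $D$ (Theorem~\ref{Thm:Lower}). The bound holds even if the only requirement on two stationary models is that their average be no worse than the initial model.
\item \textbf{Separation between Convex and Non-Convex Problems:} Without communication, the dimension-free sample complexity of approximate agreement is polynomial in $1/\epsilon$ for convex problems and exponential for non-convex problems (Corollary~\ref{Cor:Free}).
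\end{itemize}
We do not determine the optimal dependence on $L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. The logarithmic factors are not optimized, so the lower bound is an asymptotic statement.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean or Hilbert space norm. $\mathrm{KL}$ and $\mathrm{TV}$ are the relative entropy in nats and the total variation distance. The letters $c$ and $C$ denote positive absolute constants.

\section{System Model}
One server and $N\ge2$ workers train a model $\x\in\R^D$, starting from $\mathbf 0$. A sample $\zeta$ incurs a continuously differentiable loss $F(\x;\zeta)$, and the risk is $f(\x)\triangleq\E[F(\x;\zeta)]$. A point $\x$ is $\epsilon$-stationary if $\|\nabla f(\x)\|\le\epsilon$. A problem is \emph{admissible} if it satisfies the following assumptions.

\begin{Asump}[I.I.D. Samples]
Each worker holds $I$ samples, and all $NI$ samples are independent copies of $\zeta$.
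\end{Asump}
\begin{Asump}[Smoothness and Initial Gap]
$\nabla f$ is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta$.
\end{Asump}
\begin{Asump}[Bounded Variances]
For all $\x$, $\E[\nabla F(\x;\zeta)]=\nabla f(\x)$ and $\E\|\nabla F(\x;\zeta)-\nabla f(\x)\|^2\le\sigma^2$.
\end{Asump}

In an \emph{$(I,M)$-protocol}, all nodes share a random seed that is independent of the samples. Over any number of rounds, the workers send arbitrary messages to the server, and the server multicasts a string of $M$ bits in total. Worker $n$ then returns a model $\x_n$. This model may be any measurable function of the seed, the multicast string, and the worker's $I$ loss functions. In particular, samples may be reused without limit.

\begin{Prob}[Agreement on a Stationary Model]\label{Prob:Agree}
Find the smallest $I$, denoted by $I^*(D,M)$, for which some $(I,M)$-protocol achieves, on every admissible problem and with probability at least $1/2$,
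\begin{align}\label{eq:goal}
\|\nabla f(\x_n)\|\le\epsilon,\qquad\|\x_n-\x_{n'}\|\le\epsilon/L\qquad\text{for all }n,n'.
\end{align}
\end{Prob}
The radius $\epsilon/L$ ensures that every average of the models is $2\epsilon$-stationary.

\begin{Rmk}[Generality of the Model]
GenQSGD with fresh mini-batches is an $(I,M)$-protocol for any quantizers and step size sequence. In the notation of \cite{LCL}, $I=K_0B\max_nK_n$ and $M=(K_0+1)M_{s_0}$. These two quantities determine the computing energy of the busiest worker and the multicast energy, respectively.
\end{Rmk}

\begin{Rmk}[Convex Problems]\label{Rmk:Convex}
Let $f$ be convex, and let $\x_\lambda$ minimize $f+\frac\lambda2\|\cdot\|^2$ with $\lambda=\epsilon^2/(8\Delta)$. Then $\|\nabla f(\x_\lambda)\|=\lambda\|\x_\lambda\|\le\sqrt{2\lambda\Delta}=\epsilon/2$. Each worker can get within $\epsilon/(2L)$ of $\x_\lambda$ by SGD on this strongly convex function. Thus \eqref{eq:goal} is achievable with $M=0$ and with $I$ polynomial in $N$, $L\Delta/\epsilon^2$, and $\sigma/\epsilon$, for every $D$. See \cite{Ahn} for sharp bounds of this kind.
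\end{Rmk}

\section{Algorithm Description and Convergence Analysis for CoupledSGD}
In this section, we give an upper bound on $I^*(D,M)$.

\subsection{Algorithm Description}
The algorithm is parameterized by the number of iterations $K_0$, the mini-batch size $B$, and a noise level $\tau$. Worker $n$ splits its $I=K_0B$ samples into $K_0$ mini-batches. Let $\mathbf g_{n,k}(\x)$ be the average gradient of its $k$-th mini-batch. Given the samples, let $p_n$ be the density of the trajectory $X=(\x^{(1)},\dots,\x^{(K_0)})$ generated from $\x^{(0)}=\mathbf 0$ by
\begin{align}\label{eq:sgd}
\x^{(k)}=\x^{(k-1)}-\tfrac1L\,\mathbf g_{n,k}(\x^{(k-1)})+\tau\mathbf z_k,
\end{align}
where the $\mathbf z_k$ are independent standard Gaussian vectors. The workers try to draw the same trajectory from their different densities.

The seed contains a Poisson process of points $(X,u,t)\in\R^{DK_0}\times\R_+\times\R_+$ with Lebesgue intensity, ordered by $t$. Each point carries an independent uniform $M$-bit tag. The seed also contains a uniform index $k^*\in\{0,\dots,K_0-1\}$.

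\begin{algorithm}[h]
\caption{CoupledSGD}
\begin{algorithmic}[1]
\STATE Worker 1 selects the first point with $u\le p_1(X)$.
\IF{$M<48N$}
\STATE Each worker $n\ge2$ selects the first point with $u\le p_n(X)$.
\ELSE
\STATE Worker 1 uploads the tag of its point, and the server multicasts it.
\STATE Each worker $n\ge2$ selects the first point with this tag and $u\le2^{M/2}p_n(X)$.
\ENDIF
\STATE Each worker returns the iterate $\x^{(k^*)}$ of its selected trajectory.
\end{algorithmic}
\end{algorithm}

Step 3 is correlated sampling \cite{Holenstein}, which is combined with Gaussian noise for replicable learning in \cite{Bun}. Steps 5 and 6 are a one-way version of the protocol of Braverman and Rao \cite{BR}. We make no claim about the running time of the selection.

\subsection{Convergence Analysis}
\begin{Thm}[Convergence and Agreement]\label{Thm:Upper}
Let
\begin{align*}
K_0=\left\lceil\frac{24L\Delta}{\epsilon^2}\right\rceil,\quad
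\tau^2=\frac{\epsilon^2}{12L^2D},\quad
B=\left\lceil\frac{12\sigma^2}{\epsilon^2}\left(1+\frac{1536N^3K_0D}{1+M}\right)\right\rceil.
\end{align*}
On every admissible problem, with probability at least $1/2$, all workers in CoupledSGD return the same $\epsilon$-stationary point.
\end{Thm}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\section{Lower Bound for All Protocols}
In this section, we state the main result and its consequences. Write $\bar\x\triangleq(\x_1+\x_2)/2$.

\begin{Thm}[Cost of Agreement]\label{Thm:Lower}
There exist absolute constants $c,C>0$ with the following property. Suppose that
\begin{align}\label{eq:regime}
D\ge C,\qquad\frac{L\Delta}{\epsilon^2}\ge C\ln^2D,\qquad\sigma\ge C\epsilon\ln D,\qquad1+M\le\frac{cD}{\ln^9D},
\end{align}
and that
\begin{align}\label{eq:budget}
I(1+M)\le\frac{cD\sigma^2}{\epsilon^2\ln^{11}D}.
\end{align}
Then, for every $(I,M)$-protocol, there is an admissible problem on which the following holds with probability at least $9/10$. Either one of $\x_1,\x_2$ is not $\epsilon$-stationary, or
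\begin{align}\label{eq:apart}
\|\x_1-\x_2\|\ge\frac{\epsilon\ln D}{L},\qquad\|\nabla f(\bar\x)\|>\epsilon,\qquad f(\bar\x)\ge f(\mathbf 0)+\frac{\epsilon^2\ln^2D}{L}.
\end{align}
This remains true if the server knows the sample distribution and all samples. The problem also satisfies $\E\|\nabla F(\x;\zeta)\|^2\le\sigma^2$ for all $\x$.
\end{Thm}
\begin{IEEEproof}
The problem is constructed in Sec.~\ref{Sec:Hard}, and the proof is completed in Appendix C.
\end{IEEEproof}

The last sentence of Theorem~\ref{Thm:Lower} shows that the second moment assumption of \cite{LCL} does not help. The theorem may also be applied with a larger accuracy parameter than the one the protocol aims for. If $\sigma^2\ge L\Delta$, taking this parameter of order $\sqrt{L\Delta}/\ln D$ gives a distance of order $\sqrt{\Delta/L}$ and an excess risk of order $\Delta$ in \eqref{eq:apart}.

Since \eqref{eq:apart} contradicts \eqref{eq:goal}, Theorems~\ref{Thm:Upper} and \ref{Thm:Lower} give the following trade-off.
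\begin{Cor}[Trade-off between Samples and Bits]\label{Cor:Trade}
Under \eqref{eq:regime},
\begin{align*}
\frac{c}{\ln^{11}D}\cdot\frac{D\sigma^2}{(1+M)\epsilon^2}\ \le\ I^*(D,M)\ \le\ CN^3\left(\frac{L\Delta}{\epsilon^2}\right)^2\frac{D\sigma^2}{(1+M)\epsilon^2}.
\end{align*}
\end{Cor}

\begin{Cor}[Dimension-Free Complexity]\label{Cor:Free}
If $\sigma^2\ge L\Delta\ge C\epsilon^2$, then
\begin{align*}
\frac{\sigma^2}{\epsilon^2}\exp\left(\frac{c\sqrt{L\Delta}}{\epsilon}\right)\ \le\ \sup_DI^*(D,0)\ \le\ \frac{N\sigma^2}{\epsilon^2}\exp\left(\frac{CL\Delta}{\epsilon^2}\right).
\end{align*}
\end{Cor}
\begin{IEEEproof}
For the lower bound, apply Corollary~\ref{Cor:Trade} with $\ln D$ a small multiple of $\sqrt{L\Delta}/\epsilon$. For the upper bound, let each worker run \eqref{eq:sgd} with $\tau=0$ and return $\x^{(k^*)}$, with $K_0$ as in Theorem~\ref{Thm:Upper}. Its root mean square distance $\delta_k$ from exact gradient descent satisfies $\delta_k\le2\delta_{k-1}+\sigma/(L\sqrt B)$. The exact iterate with index $k^*$ is $\epsilon/2$-stationary with probability at least $2/3$. By Markov's inequality, $B=\lceil24N4^{K_0}\sigma^2/\epsilon^2\rceil$ puts all workers within $\epsilon/(2L)$ of it with probability at least $5/6$.
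\end{IEEEproof}
The upper bound in Corollary~\ref{Cor:Free} also shows that Theorem~\ref{Thm:Lower} needs $L\Delta/\epsilon^2$ to grow at least logarithmically with $D$.

\section{Construction of Hard Learning Problems}\label{Sec:Hard}
The stationary points of our risk function lie near an image of the cube $\mathcal Q\triangleq[-1,1]^d$, where $d$ is nearly $D$. The image is stretched by a factor polynomial in $D$. Two nearby stationary models therefore encode the same point of $\mathcal Q$ to high precision, and hence almost the same $d$ signs. By symmetry these signs are uniformly random, and workers with independent noise cannot agree on so many random bits. The workers could avoid this by choosing points with many zero coordinates, such as the center of $\mathcal Q$. We prevent it by randomly deforming the cube in each sample.

A valley that descends against the slope of its surroundings is familiar from query lower bounds \cite{Vavasis,HY}. The bound on agreeing on random bits follows \cite{BM,CGMS}. The new ingredients are the stretched cube and its deformation.

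\subsection{Parameters}
Let $T\triangleq\lceil6\log_2D\rceil$. Fix a smooth nondecreasing $\omega:[0,1]\to[0,\pi/2]$ that equals $0$ near $0$ and $\pi/2$ near $1$. Define weights $a_1(z),\dots,a_T(z)$ as follows. On $[j,j+1]$, for $j=0,\dots,T-1$, let $a_j(z)=\cos\omega(z-j)$ and $a_{j+1}(z)=\sin\omega(z-j)$, where $a_0$ is discarded. Let $a_T(z)=1$ for $z\ge T$. All other values are zero. Thus all weights vanish for $z\le0$, and $\sum_ja_j(z)^2=1$ for $z\ge1$.

The number $A\triangleq1+2\sup_z\sum_j(|a_j'(z)|+|a_j''(z)|)$ is an absolute constant. Set
\begin{gather*}
\rho=\frac1{200A},\qquad\beta=2\rho,\qquad\Lambda=8A^2,\qquad\kappa=\frac{\rho^2}T,\\
\nu=\frac{\kappa\beta^2\rho^2}{10},\qquad\eta=\frac{\nu^2}{1280\Lambda},\qquad d=\left\lfloor\frac{c_0\eta^2D}T\right\rfloor,
\end{gather*}
where $c_0$ is a small absolute constant fixed in Lemma~\ref{Lem:Proj}. Hence $\nu=\Theta(T^{-1})$, $\eta=\Theta(T^{-2})$, and $d=\Theta(D/T^5)$. Throughout, $D$ exceeds a sufficiently large absolute constant.

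\subsection{The Stretched Cube}
Let $\mathcal H$ be the orthogonal sum of $T$ copies of $L^2(\R^d)$, and let $\lambda_j\triangleq2^{j-5}/\sqrt d$. For $\theta\in\mathcal Q$, let $\Phi_j(\theta)$ be the function $u\mapsto(2\lambda_j^2/\pi)^{d/4}e^{-\lambda_j^2\|u-\theta\|^2}$ in the $j$-th copy. Then
\begin{align}\label{eq:kernel}
\langle\Phi_j(\theta),\Phi_j(\theta')\rangle=e^{-\lambda_j^2\|\theta-\theta'\|^2/2},\qquad
\|\Phi_j(\theta)-\Phi_j(\theta')\|^2\ge\tfrac12\min\{1,\lambda_j^2\|\theta-\theta'\|^2\}.
\end{align}
Put $\Phi(z,\theta)\triangleq\sum_ja_j(z)\Phi_j(\theta)$. For $1\le z\le T$, the stretch doubles each time $z$ increases by one.

To deform the cube, let $\varphi_a:\R\to\R$ be the time-$a$ flow of $\dot u=\cos(\pi u/2)$. It maps $[-1,1]$ onto itself, and
\begin{align}\label{eq:flow}
e^{-2|a|}\le\varphi_a'\le e^{2|a|},\qquad\varphi_{-a}(-u)=-\varphi_a(u).
\end{align}
For $\alpha\in\R^d$, let $\varphi_\alpha$ act on coordinate $i$ by $\varphi_{\alpha_i}$. On each copy of $L^2(\R^d)$, define
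\begin{align*}
(U_\alpha\psi)(u)\triangleq\psi(\varphi_\alpha(u))\prod_i\sqrt{\varphi'_{\alpha_i}(u_i)}.
\end{align*}
These operators are unitary, and $U_\alpha U_{\alpha'}=U_{\alpha+\alpha'}$.

\begin{Lem}[Geometry of the Cube]\label{Lem:Cube}
(i) Fix $z$. Let $\theta$ be a random point of $\mathcal Q$ with finite support, on which $\Phi(z,\cdot)$ has diameter at most $t\le1/32$. Then $\|\E[\Phi(z,\theta)]-\Phi(z,\E[\theta])\|\le t/4$.

(ii) For all $j$, $\theta$, and $\alpha$, $\langle U_\alpha\Phi_j(\varphi_\alpha(\theta)),\Phi_j(\theta)\rangle\ge e^{-3\|\alpha\|_1}$.
\end{Lem}
\begin{IEEEproof}
(i) Let $s$ be the diameter of the support. By \eqref{eq:kernel}, the second derivative of $\Phi_j$ along a unit vector has norm $\sqrt3\lambda_j^2$. Taylor's formula gives $\|\E[\Phi_j(\theta)]-\Phi_j(\E[\theta])\|\le\lambda_j^2s^2$.

If $z\ge1$, the nonzero weights belong to levels with stretch $\lambda$ or $2\lambda$, for some $\lambda$. Then \eqref{eq:kernel} gives $\lambda^2s^2\le2t^2$, so the error is at most $4\lambda^2s^2\le8t^2\le t/4$. If $z<1$, only $a_1$ can be nonzero. Here $\lambda_1s\le1/8$ and $t\ge a_1\lambda_1s/\sqrt2$, so the error is at most $a_1\lambda_1^2s^2\le t/4$.

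(ii) The inner product factors over coordinates. By \eqref{eq:flow}, the factor with $\alpha_i=a$ is at least
\begin{align*}
e^{-|a|}\sqrt{2\lambda_j^2/\pi}\int_\R e^{-\lambda_j^2(1+e^{4|a|})u^2}du=e^{-|a|}\sqrt{\frac2{1+e^{4|a|}}}\ge e^{-3|a|}.
\end{align*}
\end{IEEEproof}
The bound in (ii) does not depend on the stretch $\lambda_j$, which is essential below.

A \emph{Gaussian map} is $Wv=(D-1)^{-1/2}(G_1(v),\dots,G_{D-1}(v))$, where the $G_i$ are independent isonormal Gaussian processes on $\mathcal H$. We need only the field $(j,\alpha,\theta)\mapsto WU_\alpha\Phi_j(\theta)$ and finite linear combinations of its values, and we take its continuous version. For fixed $\alpha$, $WU_\alpha$ has the same law as $W$.

Call $W$ \emph{regular} if $|\|Wv\|-\|v\||\le\eta$ for every finite sum $v=\sum_ic_i\Phi_{j_i}(\theta_i)$ with $\sum_i|c_i|\le4$. Call $V$ \emph{$\alpha$-close} to $W$ if both are regular, $\|\alpha\|_1\le2/d$, and
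\begin{align*}
\|V\Phi_j(\varphi_\alpha(\theta))-W\Phi_j(\theta)\|\le3\eta\qquad\text{for all $j$ and all $\theta\in\mathcal Q$}.
\end{align*}

\begin{Lem}[Random Projection]\label{Lem:Proj}
Let $W,W'$ be independent Gaussian maps, and fix $\alpha$ with $\|\alpha\|_1\le2/d$. If $c_0$ is small enough, then with probability at least $1-3e^{-T}$,
\begin{align}\label{eq:V}
V\triangleq\big(\sqrt{1-\eta^2}\,W+\eta W'\big)U_\alpha
\end{align}
is $\alpha$-close to $W$.
\end{Lem}
\begin{IEEEproof}
We use the matrix deviation inequality \cite{LMPV}. For a bounded set $\mathcal V$, let $\gamma(\mathcal V)\triangleq\E\sup_{v\in\mathcal V}|G_1(v)|$. For $t\ge1$, with probability at least $1-e^{-t^2}$,
\begin{align}\label{eq:dev}
\sup_{v\in\mathcal V}\big|\|Wv\|-\|v\|\big|\le\frac{C\,(\gamma(\mathcal V)+t\sup_{v\in\mathcal V}\|v\|)}{\sqrt{D-1}}.
\end{align}
It is dimension-free and extends to our sets by taking limits of finite subsets.

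The set of all $\Phi_j(\theta)$ has a $\delta$-net of size $T(C2^T/\delta)^d$ for $\delta\le2$. By Dudley's integral, it has $\gamma\le C\sqrt{dT}$. Passing to the sums in the definition of regularity multiplies $\gamma$ by at most $4$. Take $t=\sqrt T$. For small $c_0$, the right side of \eqref{eq:dev} is at most $\eta$. Thus each of the Gaussian maps $W$ and $V$ is regular with probability at least $1-e^{-T}$.

Next, $V\Phi_j(\varphi_\alpha(\theta))-W\Phi_j(\theta)$ is the image, under the Gaussian map $(W,W')$ on $\mathcal H\oplus\mathcal H$, of
\begin{align*}
v=\big(\sqrt{1-\eta^2}\,U_\alpha\Phi_j(\varphi_\alpha(\theta))-\Phi_j(\theta),\ \eta U_\alpha\Phi_j(\varphi_\alpha(\theta))\big).
\end{align*}
By Lemma~\ref{Lem:Cube}(ii), $\|v\|^2\le2\eta^2+6\|\alpha\|_1\le4\eta^2$. These vectors also form a set with $\gamma\le C\sqrt{dT}$. A third application of \eqref{eq:dev} completes the proof.
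\end{IEEEproof}

\subsection{The Valley}
Write $\x=(z,\y)\in\R\times\R^{D-1}$. For regular $W$, define
\begin{align*}
q_*(\x)&\triangleq\kappa\sqrt{1+(z+1)^2+\beta^2\|\y\|^2},\\
q_\theta(\x)&\triangleq\tfrac12\|\y-W\Phi(z,\theta)\|^2+b(z),\qquad b(z)\triangleq\kappa\sqrt{1+(z-T)^2}-\kappa(T+1)-\rho^2,\\
q(\x)&\triangleq\min\Big\{q_*(\x),\min_{\theta\in\mathcal Q}q_\theta(\x)\Big\},\qquad H_W(\x)\triangleq\max_{\x'}\big\{q(\x')-\Lambda\|\x'-\x\|^2\big\}.
\end{align*}
The functions $q_\theta$ form a valley that descends toward $z=T$. Outside it, $q_*$ slopes back to the entrance. The last step is the regularization of Lasry and Lions \cite{LL}. If $W$ is not regular, put $H_W\equiv0$.

\begin{Lem}[Properties of the Valley]\label{Lem:Valley}
Let $W$ be regular.

(i) $\nabla H_W$ is $2\Lambda$-Lipschitz, $\|\nabla H_W\|\le1$, $H_W\ge-1$, and $H_W(\mathbf 0)\le-\rho^2$. Moreover, $H_W\le1$ when $|z|\le T+1$ and $\|\y\|\le2$.

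(ii) If $\|\nabla H_W(\x)\|\le\nu$, then $\|\x-(T,W\Phi_T(\theta))\|\le1/100$ for some $\theta\in\mathcal Q$.

(iii) If $z\ge1$ and $\|\y\|\le4/5$, then $H_W(\x)>0$.

(iv) If $V$ is $\alpha$-close to $W$, then $|H_V-H_W|\le5\eta$ and $\|\nabla H_V-\nabla H_W\|\le\nu/4$ everywhere.
\end{Lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{The Samples}
Set $\mu\triangleq2\epsilon/\nu$, $r\triangleq2\Lambda\mu/L$, and $p\triangleq\mu^2/\sigma^2$. By \eqref{eq:regime}, $p\le1$ and $2\mu r\le\Delta$.

Each realization of $W$ defines a learning problem. To draw a sample, draw independently a Gaussian map $W'$, a vector $\alpha$ with I.I.D. $\mathcal N(0,d^{-4})$ entries, and $\chi\sim\mathrm{Bernoulli}(p)$. Form $V$ by \eqref{eq:V}. The sample $\zeta$ is the function
\begin{align*}
F(\x;\zeta)\triangleq\frac\chi p\,\mu r\,H_V(\x/r).
\end{align*}
A worker sees this entire function, but not the variables used to generate it. The risk is $f(\x)=\mu r\bar H_W(\x/r)$, where $\bar H_W\triangleq\E[H_V\mid W]$.

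By Gaussian concentration, $\Pr[\|\alpha\|_1>2/d]\le e^{-d/2}$. Call $W$ \emph{typical} if, given $W$, the map $V$ is $\alpha$-close to $W$ with probability at least $1-\nu/8$. A typical $W$ is regular.

\begin{Lem}[Agreement Determines a Point of the Cube]\label{Lem:Risk}
For every $W$, the problem is admissible and $\E\|\nabla F\|^2\le\sigma^2$. A Gaussian map is typical with probability at least $0.99$. Suppose that $W$ is typical, that $\x_n=r(z_n,\y_n)$ is $\epsilon$-stationary for $n=1,2$, and that some inequality in \eqref{eq:apart} fails. Then there are $\theta_1,\theta_2\in\mathcal Q$ with
\begin{align}\label{eq:same}
\|\y_n-W\Phi_T(\theta_n)\|\le1/100,\ \ n=1,2,\qquad\|\theta_1-\theta_2\|\le2/\lambda_T.
\end{align}
\end{Lem}
\begin{IEEEproof}
By Lemma~\ref{Lem:Valley}(i), the smoothness constant is at most $2\Lambda\mu/r=L$, the gap is at most $2\mu r\le\Delta$, and the second moment is at most $\mu^2/p=\sigma^2$. The gradients are bounded, so expectation and differentiation commute. By Lemma~\ref{Lem:Proj} and Markov's inequality, $W$ is atypical with probability at most $8(3e^{-T}+e^{-d/2})/\nu\le0.01$.

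Let $W$ be typical. Lemma~\ref{Lem:Valley}(i) and (iv) give $\|\nabla\bar H_W-\nabla H_W\|\le\nu/4+2\cdot\nu/8=\nu/2$ everywhere. They also give $|\bar H_W-H_W|\le\nu/2$ when $|z|\le T+1$ and $\|\y\|\le2$. Hence an $\epsilon$-stationary $\x$ has $\|\nabla H_W(\x/r)\|\le\nu$. Lemma~\ref{Lem:Valley}(ii) then provides $\theta_1,\theta_2$ satisfying the first part of \eqref{eq:same}, and $|z_n-T|\le1/100$.

Suppose that $\|\theta_1-\theta_2\|>2/\lambda_T$. Then $\langle\Phi_T(\theta_1),\Phi_T(\theta_2)\rangle\le e^{-2}$, and regularity gives $\|\y_1-\y_2\|\ge1$ and $\|(\y_1+\y_2)/2\|\le4/5$. Thus $\|\x_1-\x_2\|\ge r\ge\epsilon T/L$. Every $W\Phi_T(\theta)$ has norm at least $1-\eta$, so $\bar\x$ is not $\epsilon$-stationary. Finally, Lemma~\ref{Lem:Valley}(i) and (iii) give $f(\bar\x)-f(\mathbf 0)\ge\mu r(\rho^2-\nu)\ge\epsilon^2T^2/L$. So all of \eqref{eq:apart} holds, a contradiction.
\end{IEEEproof}

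\section{Conclusion}
This paper asked how much local work can replace the multicast in federated edge learning with I.I.D. samples. For non-convex problems, the product of the samples per worker and the multicast bits must grow almost linearly with the model dimension, until the multicast is nearly as long as the model itself. No choice of step sizes, quantizers, local solvers, or shared randomness avoids this, and CoupledSGD attains the linear growth. Three questions remain open: the optimal dependence on $L\Delta/\epsilon^2$ in Corollary~\ref{Cor:Trade}, the exponent in Corollary~\ref{Cor:Free}, and whether the linear dependence on $D$ can be attained in polynomial time.

\section*{Appendix A: Proof of Theorem~\ref{Thm:Upper}}
Given the samples, the trajectory selected by worker 1 has density $p_1$. It is therefore distributed as SGD with step size $1/L$ and gradient noise of variance at most $\sigma^2/B+L^2D\tau^2$. Summing the descent inequality, as in \cite{GL}, gives
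\begin{align*}
\E\|\nabla f(\x_1)\|^2\le\frac{2L\Delta}{K_0}+\frac{\sigma^2}B+L^2D\tau^2\le\frac{\epsilon^2}4.
\end{align*}
So $\x_1$ is $\epsilon$-stationary with probability at least $3/4$.

Along this trajectory, $\x^{(k-1)}$ is independent of the $k$-th mini-batches. The chain rule for relative entropy gives
\begin{align*}
\E[\mathrm{KL}(p_1\|p_n)]=\sum_{k=1}^{K_0}\frac{\E\|\mathbf g_{1,k}(\x^{(k-1)})-\mathbf g_{n,k}(\x^{(k-1)})\|^2}{2L^2\tau^2}\le\frac{12K_0D\sigma^2}{B\epsilon^2}\le\frac{1+M}{1536N^3}\triangleq J.
\end{align*}

Suppose that $M<48N$, so $J\le1/(32N^2)$. Workers 1 and $n$ agree if the first point with $u\le\max\{p_1(X),p_n(X)\}$ also has $u\le\min\{p_1(X),p_n(X)\}$. Given the samples, this fails with probability at most $2\,\mathrm{TV}(p_1,p_n)$. By Pinsker's and Jensen's inequalities, some worker disagrees with probability at most $N\sqrt{2J}\le1/4$.

Suppose that $M\ge48N$, so $J\le M/(48N)$. Worker $n$ can miss the point of worker 1 in two ways. First, that point may have $u>2^{M/2}p_n(X)$, which requires $\ln(p_1(X)/p_n(X))>(M\ln2)/2$. The positive part of this log-ratio has mean at most $J+1$, so the probability is at most $3(J+1)/M$. Second, an earlier point with $u\le2^{M/2}p_n(X)$ may carry the same tag. The point of worker 1 arrives at a time of mean $1$, and the points with $u>p_1(X)$ are independent of it. The expected number of such earlier points is thus at most $2^{M/2}2^{-M}$. In total, some worker disagrees with probability at most $N(3(J+1)/M+2^{-M/2})\le1/4$. This proves Theorem~\ref{Thm:Upper}.

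\section*{Appendix B: Proof of Lemma~\ref{Lem:Valley}}
Write $\mathbf e(z,\theta)\triangleq W\Phi(z,\theta)$ and $\delta\triangleq\min_\theta\|\y-\mathbf e(z,\theta)\|$. By regularity, $\|\mathbf e\|\le2$, and the first two $z$-derivatives of $\mathbf e$ have norm at most $A$. Call $q_*$ or $q_\theta$ \emph{active} at $\x$ if it equals $q(\x)$ there. We have
\begin{align*}
\rho^2\le q_*(\x)-b(z)\le\rho^2+2\kappa(T+1)+\kappa\beta(\delta+2).
\end{align*}
Consequently,
\begin{align}\label{eq:active}
q_*\text{ active}\ \Rightarrow\ \delta\ge\rho,\qquad
q_\theta\text{ active}\ \Rightarrow\ \|\y-\mathbf e(z,\theta)\|=\delta\le3\rho.
\end{align}

\emph{Proof of (i).} We have $\|\nabla q_*\|\le\kappa$. An active $q_\theta$ has $\|\nabla_\y q_\theta\|=\delta$ and $|\partial_zq_\theta-b'(z)|\le A\delta$, where $|b'|\le\kappa$. So all active gradients have norm at most $1$, and $q$ is $1$-Lipschitz. On $\|\y\|\le4$, the Hessians of $q_*$ and of all $q_\theta$ are bounded by $\Lambda$. On $\|\y\|>3$, $q=q_*$. Hence $q-\frac\Lambda2\|\cdot\|^2$ is locally concave, and thus concave.

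It follows that $-H_W$ is the Moreau envelope, with parameter $1/(2\Lambda)$, of the $\Lambda$-weakly convex function $-q$. So the maximizer $\x'$ is unique, $\nabla H_W$ is $2\Lambda$-Lipschitz, and $\nabla H_W(\x)=2\Lambda(\x'-\x)$ is a supergradient of $q$ at $\x'$. By Danskin's theorem, this supergradient is a finite convex combination of gradients active at $\x'$. In particular, $\|\nabla H_W\|\le1$.

The bounds $q\le H_W\le q+1/(4\Lambda)$ and $\inf b\le q\le q_*$ give the stated bounds $\pm1$. At $\mathbf 0$, $q$ has the supergradient $(b'(0),\mathbf 0)$. Hence $H_W(\mathbf 0)\le b(0)+\kappa^2/(2\Lambda)\le-\rho^2$.

\emph{Proof of (ii).} Let $\mathbf v=\nabla H_W(\x)$ with $\|\mathbf v\|\le\nu$. Then $\|\x'-\x\|\le\nu$. In this part, $z$, $\y$, and $\delta$ refer to $\x'$. Write
\begin{align*}
\mathbf v=(1-w)\nabla q_*+w\,\E[\nabla q_\theta],\qquad w\in[0,1],
\end{align*}
where only active functions have positive weight.

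If $w>0$, put $\mathbf u\triangleq\E[\nabla_\y q_\theta]=\y-\E[\mathbf e(z,\theta)]$. By \eqref{eq:active} and regularity, $\Phi(z,\cdot)$ has diameter at most $2\delta+\eta\le1/32$ on the support of $\theta$. Lemma~\ref{Lem:Cube}(i) and regularity give $\|\E[\mathbf e(z,\theta)]-\mathbf e(z,\E[\theta])\|\le\delta/2+2\eta$. Since $\E[\theta]\in\mathcal Q$, we have $\|\y-\mathbf e(z,\E[\theta])\|\ge\delta$. Therefore
\begin{align}\label{eq:u}
\|\mathbf u\|\ge\delta/2-2\eta.
\end{align}

We first exclude $w<1$. In that case $\delta\ge\rho$. Either $z>0$, or $z\le0$ and $\|\y\|=\delta\ge\rho$. So $S\triangleq q_*/\kappa$ satisfies $S^2-1\ge\beta^2\rho^2$, and
\begin{align}\label{eq:default}
\|\nabla q_*\|\ge\kappa\beta\sqrt{S^2-1}/S\ge\kappa\beta^2\rho/2=1000A\nu.
\end{align}
This excludes $w=0$. Let $0<w<1$. Each active $q_\theta$ then has $|\partial_zq_\theta|\le2A\delta$ and $\|\nabla q_\theta\|\le3A\delta$.
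\begin{itemize}
\item Suppose that $z\le0$. Then $\mathbf u=\y$, and $\nabla_\y q_*$ is a positive multiple of $\y$. So $w\delta\le\nu$ and $w\le1/2$. By \eqref{eq:default}, $\|\mathbf v\|\ge500A\nu-3A\nu>\nu$, a contradiction.
\item Suppose that $z>0$. As $\|\y\|\le3$, we have $\partial_zq_*\ge\kappa/2$ and $\|\nabla_\y q_*\|\le\kappa\beta$. By \eqref{eq:u}, $\|\mathbf u\|\ge\delta/3$. The $\y$-component of $\mathbf v$ gives $w\delta\le3(\nu+\kappa\beta)\le6\kappa\beta$, and hence $w\le1/2$. The $z$-component of $\mathbf v$ is then at least $\kappa/4-12A\kappa\beta=0.13\kappa>\nu$, a contradiction.
\end{itemize}

Thus $w=1$. By \eqref{eq:u}, $\delta\le2\nu+4\eta\le3\nu$. Then $|b'(z)|\le\nu+A\delta\le4A\nu\le\kappa\rho/10$, which gives $|z-T|\le\rho/5$. For an active $\theta$, the distance from $\x$ to $(T,\mathbf e(T,\theta))$ is at most $4\nu+(1+A)\rho/5\le1/100$.

\emph{Proof of (iii).} For $z\ge1$, $\|\mathbf e(z,\theta)\|\ge1-\eta$. So $\delta>3\rho$, and \eqref{eq:active} gives $H_W\ge q=q_*>0$.

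\emph{Proof of (iv).} The map $\varphi_\alpha$ is a bijection of $\mathcal Q$, and $\sum_ja_j\le\sqrt2$. So for every $z$, the sets $V\Phi(z,\mathcal Q)$ and $W\Phi(z,\mathcal Q)$ are within Hausdorff distance $5\eta$. By \eqref{eq:active}, the two functions $q$ differ by at most $\frac12(3\rho+5\eta)^2-\frac12(3\rho)^2\le5\eta$. The same bound passes to $H_V-H_W$. This difference has a $4\Lambda$-Lipschitz gradient and oscillation at most $10\eta$. The descent inequality then bounds its squared gradient norm by $80\Lambda\eta=\nu^2/16$.

\section*{Appendix C: Proof of Theorem~\ref{Thm:Lower}}
Let $W$ be a Gaussian map. Let $\mathcal E$ be the event that $\x_1$ and $\x_2$ are both $\epsilon$-stationary and some inequality in \eqref{eq:apart} fails. It suffices to show that $\Pr[\mathcal E]\le1/10$, because some realization of $W$ then has the same bound.

\emph{Step 1: Reduction.} Put $k\triangleq\lceil100Ip\rceil$. We have $p=\Theta(\epsilon^2T^2/\sigma^2)$ and $d\eta^2=\Theta(D/T^9)$. For small $c$, \eqref{eq:regime} and \eqref{eq:budget} therefore give
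\begin{align}\label{eq:k}
k(1+M)\le d\eta^2/42.
\end{align}
Generate the $i$-th sample with $\chi=1$ at worker $n$ from
\begin{align*}
Y_{n,i}\triangleq\sqrt{1-\eta^2}\,W+\eta W'_{n,i},\qquad V_{n,i}\triangleq Y_{n,i}U_{\alpha_{n,i}},
\end{align*}
where these variables are defined for all $i\ge1$. By Markov's inequality, with probability at least $0.98$, neither worker 1 nor worker 2 has more than $k$ such samples. Fix the seed, and fix values of the variables $\chi$ with this property.

For each string $m\in\{0,1\}^M$, let $r(z_n(m),\y_n(m))$ be the output of worker $n$ on receiving $m$. It is a function of $H_{V_{n,1}},\dots,H_{V_{n,k}}$. We take union bounds over $m$, so it does not matter how the server chooses its string.

\emph{Step 2: Labels.} For regular $Y$, let $\Theta(Y,\y)\triangleq\{\theta\in\mathcal Q:\|\y-Y\Phi_T(\theta)\|\le1/10\}$. By \eqref{eq:kernel}, this set has diameter at most $1/\lambda_T$. If it is nonempty, let $\hat\theta(Y,\y)$ be the center of its smallest enclosing axis-parallel box. Then
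\begin{align}\label{eq:decode}
\|\hat\theta(Y,\y)-\theta\|_\infty\le1/\lambda_T\qquad\text{for all }\theta\in\Theta(Y,\y).
\end{align}
In all other cases $\hat\theta$ is undefined. The \emph{label} $\mathbf s_n(m)\in\{\pm1\}^d$ is the sign vector of $\hat\theta(Y_{n,1},\y_n(m))$, with zeros replaced by independent fair signs. Labels are used only in the analysis.

We claim that
\begin{align}\label{eq:uniform}
\Pr[\mathbf s_n(m)=\mathbf s]\le2^{-d}\qquad\text{for every }\mathbf s\in\{\pm1\}^d.
\end{align}
Let $R$ be a diagonal sign matrix, acting on $\mathcal H$ by $(R\psi)(u)=\psi(Ru)$. Then $R\Phi_j(\theta)=\Phi_j(R\theta)$, and \eqref{eq:flow} gives $RU_{R\alpha}=U_\alpha R$. Replace every pair $(Y_{n,i},\alpha_{n,i})$ by $(Y_{n,i}R,R\alpha_{n,i})$. This preserves the joint law of the pairs and replaces $V_{n,i}$ by $V_{n,i}R$. Since $R\mathcal Q=\mathcal Q$, we have $H_{VR}=H_V$, so $\y_n(m)$ is unchanged. On the other hand, $\hat\theta(Y_{n,1},\y_n(m))$ is multiplied by $R$. All labels are therefore equally likely, which proves \eqref{eq:uniform}.

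\emph{Step 3: The two labels are rarely close.} Normalize $k^{-1}\sum_{i\le k}Y_{n,i}$ to a Gaussian map $Z_n$. Its correlation $\varrho$ with $W$ satisfies
\begin{align*}
1-\varrho^2=\frac{\eta^2/k}{1-\eta^2+\eta^2/k}\ge\frac{\eta^2}k.
\end{align*}
The deviations of the $Y_{n,i}$ from their mean, the $\alpha_{n,i}$, and the tie-breaking signs are independent of $(W,Z_n)$. Hence $\Pr[\mathbf s_n(m)=\mathbf s\mid W]=\E[h(Z_n)\mid W]$ for a function $h$ with values in $[0,1]$ and mean at most $2^{-d}$.

Nelson's hypercontractive inequality \cite{Nelson} states that $\|\E[h(Z)\mid W]\|_{L^2}\le\|h(Z)\|_{L^{1+\varrho^2}}$ for $\varrho$-correlated standard Gaussian processes $W$ and $Z$. The right side is at most $2^{-d/(1+\varrho^2)}$. For fixed $m$, the two labels are independent given $W$. By the Cauchy--Schwarz inequality, for all $\mathbf s,\mathbf s'$,
\begin{align*}
\Pr[\mathbf s_1(m)=\mathbf s,\ \mathbf s_2(m)=\mathbf s']\le2^{-2d/(1+\varrho^2)}\le2^{-d-d\eta^2/(2k)}.
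\end{align*}
Put $\ell\triangleq\lceil(M+7)/\log_2d\rceil$. A Hamming ball of radius $\ell-1$ has at most $d^{2(\ell-1)}\le2^{2M+14}$ points. Let $\mathcal E_1$ be the event that, for some $m$, both labels are defined and differ in fewer than $\ell$ coordinates. By \eqref{eq:k},
\begin{align*}
\Pr[\mathcal E_1]\le2^{3M+14-d\eta^2/(2k)}\le2^{-7}.
\end{align*}

\emph{Step 4: Few coordinates can be placed near zero.} Let $\bar\alpha\triangleq k^{-1}\sum_{i\le k}\alpha_{1,i}$, $\tilde\alpha_i\triangleq\alpha_{1,i}-\bar\alpha$, and $\tilde Y_i\triangleq Y_{1,i}U_{\bar\alpha}$. The Gaussian vector $\bar\alpha$ is independent of $(\tilde\alpha_i)_{i\le k}$. Given all $\alpha_{1,i}$, the family $(\tilde Y_i)_{i\le k}$ has the same law as $(Y_{1,i})_{i\le k}$. So $\bar\alpha$ is independent of $(\tilde Y_i,\tilde\alpha_i)_{i\le k}$. Since $V_{1,i}=\tilde Y_iU_{\tilde\alpha_i}$, the point
\begin{align*}
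\tilde\theta(m)\triangleq\hat\theta(\tilde Y_1,\y_1(m))
\end{align*}
is independent of $\bar\alpha$.

Call coordinate $j$ \emph{ambiguous} for $m$ if $\tilde\theta(m)$ is defined, $|\bar\alpha_j|\le1/10$, and $|\tilde\theta_j(m)-\varphi_{\bar\alpha_j}(0)|\le5/\lambda_T$. The map $a\mapsto\varphi_a(0)$ has derivative at least $1/2$ on $|a|\le1/10$. Ambiguity thus confines $\bar\alpha_j$ to an interval of length at most $20/\lambda_T$. The $\bar\alpha_j$ are independent with standard deviation $d^{-2}k^{-1/2}$, and $k\le d$. So, given $\tilde\theta(m)$, the coordinates are ambiguous independently, each with probability at most
\begin{align*}
8d^{5/2}/\lambda_T=256\,d^3\,2^{-T}\le d^{-2}.
\end{align*}
Let $\mathcal E_2$ be the event that some $m$ has at least $\ell$ ambiguous coordinates. Then $\Pr[\mathcal E_2]\le2^Md^\ell d^{-2\ell}\le2^{-7}$.

\emph{Step 5: Conclusion.} Let $\mathcal G$ be the event that $W$ is typical, $Y_{1,1}$ and $Y_{2,1}$ are $0$-close to $W$, and $\tilde Y_1$ is $\bar\alpha$-close to $W$. By Lemmas~\ref{Lem:Proj} and \ref{Lem:Risk}, $\Pr[\mathcal G]\ge0.99-9e^{-T}-e^{-d/2}\ge0.98$.

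Suppose that $\mathcal E$ and $\mathcal G$ occur, and let $m$ be the string actually sent. Lemma~\ref{Lem:Risk} gives $\theta_1,\theta_2$ satisfying \eqref{eq:same}. By closeness,
\begin{align*}
\theta_n\in\Theta(Y_{n,1},\y_n(m)),\ \ n=1,2,\qquad\varphi_{\bar\alpha}(\theta_1)\in\Theta(\tilde Y_1,\y_1(m)).
\end{align*}
So both labels and $\tilde\theta(m)$ are defined. By \eqref{eq:same} and \eqref{eq:decode}, the labels can differ in coordinate $j$ only if $|\theta_{1,j}|\le3/\lambda_T$. For such a coordinate, $|\bar\alpha_j|\le2/d\le1/10$, and \eqref{eq:flow} and \eqref{eq:decode} give
\begin{align*}
|\tilde\theta_j(m)-\varphi_{\bar\alpha_j}(0)|\le(1+3e^{1/5})/\lambda_T\le5/\lambda_T.
\end{align*}
Thus every coordinate in which the labels differ is ambiguous, and $\mathcal E_1$ or $\mathcal E_2$ occurs. Including the event discarded in Step 1,
\begin{align*}
\Pr[\mathcal E]\le0.02+0.02+2\cdot2^{-7}<1/10.
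\end{align*}
This proves Theorem~\ref{Thm:Lower}.

\end{document}
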